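# Lepskii Principle across Metrics: One Estimator Is Minimax on a Whole Interpolation Scale

Claude

*Autonomous unpublished manuscript*

**Abstract.** A model trained jointly by several data silos is judged in different metrics, and a parameter that is optimal for one metric can be far from optimal for another. We prove that this conflict costs only a constant factor when the metrics form a one-parameter interpolation scale. Examples are the $L^p$ norms, the Schatten norms, the Hilbert scale of a kernel, the real interpolation norms of any Banach couple, and the test errors under a one-parameter exponential family of covariate shifts. The result holds in every statistical model and needs neither convexity, nor independence, nor concentration. The estimator is built from differences of successive base estimates, without further access to the data, and a clipped version also adapts to unknown regularity. The restriction to one parameter is sharp. For $m$ test distributions in kernel regression with Gaussian noise, the worst-case price of a common model is of order $\log m$, and of order $\sqrt m$ for linear methods. Both orders already occur in a two-parameter exponential family.

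## 1 Introduction

Institutions that cannot pool their records often agree to train one model together. They seldom agree on how to evaluate it. One cares about the average error, another about the largest error, and a third will apply the model to a population that has drifted from the training population.

Divide-and-conquer methods such as distributed kernel ridge regression (DKRR) attain optimal rates once the metric and the regularization parameter are fixed [17, 24]. Lin [16] equipped DKRR with a Lepskii principle based on differences of successive estimates [15]. A main advantage claimed there over cross-validation is adaptivity to the metric: the same estimator is to be optimal in the $L^2$ norm and in the RKHS norm, and hence usable under covariate shift [18]. This raises a general question. *For which families of metrics can one estimator do as well as the best estimators designed for each metric separately?*

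Simultaneous optimality has been studied in particular models. In kernel learning it is known, in some cases up to logarithmic factors, for norms between $L^2$ and the RKHS [2, 10, 16]; see [22, 23] for recent work on neighboring comparisons and on Sobolev norms. Wavelet shrinkage is within logarithmic factors of minimax for many losses [7]. There are also results for a function together with its derivatives [8], and for unitarily invariant norms in several matrix models [19]. On the negative side, Cai, Low and Zhao [6] showed that global and pointwise optimality can be incompatible.

These results leave three gaps. First, each rests on explicit rates and on the analysis of a specific estimator, while the general theory of adaptation [5, 11, 12, 13, 14] varies the function class and keeps the loss fixed. Second, the kernel results use the fact that one regularization parameter balances all the norms considered. This fails for other metrics (Remark 3). Third, an RKHS-norm bound is the same for every test distribution, so it does not reflect the minimax risk of a given one.

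We answer the question for interpolation scales in every statistical model. Given one estimator for each metric, we construct a single estimator that matches all their risk bounds up to a constant (Theorem 1). The construction selects a sparse set of metrics, splits the differences of successive estimates, and sums the rough parts of these differences. A deterministic inequality then bounds the error in each metric by a *weighted average* of the base errors, so no union bound is needed. We extend the construction to unknown regularity (Theorem 2) and to unknown marginal distributions (Theorem 3). Finally, we determine the price for test distributions that do not form a scale (Theorem 4).

## 2 Synthesization with Lepskii Principle across Metrics

This section introduces scales of metrics and the synthesization procedure.

### 2.1 Distributed learning and metrics of generalization

Let the $j$-th agent hold the data $D_j$, and write $D=\bigcup_{j=1}^mD_j$. For a Mercer kernel $K$ with RKHS $(\mathcal H_K,\|\cdot\|_K)$, DKRR is the average $\sum_j\frac{|D_j|}{|D|}f_{D_j,\lambda}$ of local kernel ridge regression estimates. Its target is the regression function $f_\rho$. We write $\|\cdot\|_\rho$ for the norm of $L^2(\rho_X)$, where $\rho_X$ is the marginal distribution, and $L_K$ for the integral operator of $K$.

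Our main results need much less structure. A *model* is any set $\mathcal P$ of laws of $D$, together with a target $f_P$ in a real vector space $V$ for each $P\in\mathcal P$. The agents may be heterogeneous or dependent. Let $I\subset\mathbb R$ be a compact set, for instance a finite set or an interval, with $\alpha=\min I<\beta=\max I$. The metrics are separable seminorms $\|\cdot\|_\theta$, $\theta\in I$, on $V$. The minimax risk in the metric $\theta$ is

$$\mathcal M_\theta=\inf_{\hat f}\sup_{P\in\mathcal P}\big(E_P\|\hat f-f_P\|_\theta^2\big)^{1/2},$$

where the infimum is over $V$-valued estimators that are Borel measurable for $\|\cdot\|_\theta$. Our assumption concerns only the metrics.

**Assumption 1.** There are $\gamma\ge1$ and maps $S_t:V\to V$, $t>0$, not necessarily linear, such that for all $g\in V$, all $t>0$ and all $\theta\le\eta$ in $I$,

$$\|S_tg\|_\eta\le\gamma\,t^{\eta-\theta}\|g\|_\theta,\qquad \|g-S_tg\|_\theta\le\gamma\,t^{\theta-\eta}\|g\|_\eta. \tag{1}$$

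These are the Bernstein and Jackson inequalities of approximation theory. We call such a family a *scale*.

**Lemma 1.** *The inequalities (1) hold for the following families.*

*(a) The Hilbert scale $\|g\|_\theta=\|L_K^{-\theta}g\|_\rho$, with $\gamma=1$.*

*(b) The norms of $L^p(\mu)$ for any measure $\mu$, and the Schatten $p$-norms of matrices, where $1\le p\le\infty$ and $\theta=1-1/p$, with $\gamma=1$.*

*(c) The tilted norms $\|g\|_\theta^2=\int g^2e^{\theta T}d\mu$ for any measure $\mu$ and any measurable function $T$, with $\gamma=1$.*

*(d) The real interpolation norms of any Banach couple $(X_0,X_1)$, on $V=X_0\cap X_1$, with $\gamma=9$. Here $q\in[1,\infty)$ is fixed, $0<\theta<1$, and*

$$\|g\|_\theta^q=q\theta(1-\theta)\int_0^\infty\big(u^{-\theta}\mathcal K(u,g)\big)^q\frac{du}u,\qquad \mathcal K(u,g)=\inf_{h\in V}\big(\|g-h\|_{X_0}+u\|h\|_{X_1}\big).$$

The two metrics of [16] are the cases $\theta=0$ and $\theta=1/2$ of (a). Up to a normalizing constant, the norm in (c) is the test error under the shifted distribution $dQ_\theta\propto e^{\theta T}d\mu$.

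### 2.2 Lepskii principle across metrics

Suppose that a base algorithm $f_\theta$ is available for each $\theta\in I$, for example DKRR tuned for that metric. Let $\varepsilon:I\to(0,\infty)$ be a continuous function, which in applications bounds the risks of these algorithms. Put

$$|g|_\theta=\frac{\|g\|_\theta}{\varepsilon_\theta},\qquad W_\theta(t)=\frac{t^\theta}{\varepsilon_\theta},\qquad \omega_\theta(t)=\frac{W_\theta(t)}{\max_{\eta\in I}W_\eta(t)}\in(0,1].$$

The ratio $\omega_\theta(t)$ is close to one when $\theta$ is among the most demanding metrics at resolution $t$. The procedure has four steps.

• *Step 1. Node generating.* Set $\theta_0=\alpha$. As long as $\theta_i<\beta$, define

$$t_i=\max\{t>0:\omega_{\theta_i}(t)\ge1/4\},\qquad \theta_{i+1}=\max\{\theta\in I:\omega_\theta(t_i)\ge1/2\}. \tag{2}$$

By Lemma 2 below, this produces finitely many nodes $\alpha=\theta_0<\dots<\theta_n=\beta$ and cuts $t_0<\dots<t_{n-1}$. No data are used.

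• *Step 2. Base estimates and communications.* The agents run the base algorithms at the nodes only. The global agent receives $f_{\theta_i}$ and rounds it to the first element $\tilde f_i$ of a fixed dense sequence with $|\tilde f_i-f_{\theta_i}|_{\theta_i}\le1/2$. The rounding serves only to make the later choices measurable.

• *Step 3. Splitting successive differences.* For $0\le i<n$, choose a decomposition

$$\tilde f_{i+1}-\tilde f_i=a_i+b_i$$

for which $|a_i|_{\theta_i}+|b_i|_{\theta_{i+1}}$ exceeds its infimum over all decompositions by at most $1$. Define the smooth and rough parts

$$\ell_i=S_{t_i}a_i+S_{t_i}b_i,\qquad h_i=\tilde f_{i+1}-\tilde f_i-\ell_i.$$

• *Step 4. Global estimate generating.* Output

$$G_\varepsilon\big((f_\theta)_{\theta\in I}\big)=\tilde f_0+\sum_{i=0}^{n-1}h_i. \tag{3}$$

If the maps $S_t$ are linear, then $\ell_i=S_{t_i}(\tilde f_{i+1}-\tilde f_i)$ and Step 3 needs no optimization. If $\log\varepsilon_\theta$ is affine in $\theta$, as it is for the rates in [16], then $n=1$ and the two extreme metrics control all the others. In general the number of nodes is unbounded. For the test distributions $N(\theta,1)$, for instance, a constant normalized risk corresponds to $\varepsilon_\theta\propto e^{\theta^2/4}$ in (c). If $\log\varepsilon_\theta$ has Lipschitz constant $O(\log|D|)$ on a fixed interval, Lemma 2 gives $n=O(\log|D|)$.

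### 2.3 Adaptive synthesization

When the regularity is unknown, so is the function $\varepsilon$. Suppose that there are continuous candidates $\varepsilon_k:I\to(0,\infty)$, $k=1,\dots,\bar k$, such that for some $b\ge2$,

$$2\le\varepsilon_{k+1,\theta}/\varepsilon_{k,\theta}\le b\qquad\text{for all }k<\bar k\text{ and }\theta\in I. \tag{4}$$

Let $f_{k,\theta}$ be base estimates, which may or may not depend on $k$. Throughout the paper we write

$$\Gamma=126\gamma^2 .$$

Start from $F_{\bar k}=G_{\varepsilon_{\bar k}}((f_{\bar k,\theta})_\theta)$. For $k=\bar k-1,\dots,1$, clip each proposed correction in its own metric and synthesize the results:

$$c_{k,\theta}=(f_{k,\theta}-F_{k+1})\min\Big\{1,\frac{3\Gamma\varepsilon_{k+1,\theta}}{\|f_{k,\theta}-F_{k+1}\|_\theta}\Big\},\qquad F_k=F_{k+1}+G_{\varepsilon_k}\big((c_{k,\theta})_\theta\big). \tag{5}$$

The minimum is read as $1$ when the denominator vanishes. The output is $F_1$.

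## 3 Theoretical Verifications

Our main result says that adaptation to the metric is free on every scale.

**Theorem 1.** *Let Assumption 1 hold, let $\mathcal P$ be any model, and let $q\ge1$. Suppose that $\varepsilon:I\to(0,\infty)$ is continuous and that*

$$\sup_{P\in\mathcal P}\big(E_P\|f_\theta-f_P\|_\theta^q\big)^{1/q}\le\varepsilon_\theta\qquad\text{for every }\theta\in I.$$

*Then the single estimator $\hat f$ defined by (3) satisfies*

$$\sup_{P\in\mathcal P}\big(E_P\|\hat f-f_P\|_\theta^q\big)^{1/q}\le252\,\gamma^2\varepsilon_\theta\qquad\text{for every }\theta\in I. \tag{6}$$

*In particular, if $\mathcal M_\theta$ is positive, finite and continuous on $I$, then one estimator has risk at most $253\gamma^2\mathcal M_\theta$ for all $\theta\in I$ simultaneously.*

The constant does not depend on the model, the sample size, the number of agents or the set $I$. Continuity is automatic when $I$ is finite; see also Remark 1. The theorem does not compute minimax rates. It shows that they are compatible, whatever they are.

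Compared with [2, 10, 16], Theorem 1 requires no source, capacity or noise condition, and the best algorithm may change completely from one metric to another. For any kernel and any class of regression functions, it applies to all the $L^p$ norms and to the whole Hilbert scale. It applies equally to density estimation and to matrix estimation in Schatten norms.

The next theorem adds adaptivity to the regularity.

**Theorem 2.** *Let Assumption 1 and (4) hold. For a law $P$ put*

$$\delta_l=\sup_{\theta\in I}\Big(E_P\big(\|f_{l,\theta}-f_P\|_\theta/\varepsilon_{l,\theta}-1\big)_+^2\Big)^{1/2}.$$

*Then for every $k$ and every $\theta\in I$,*

$$\big(E_P\|F_1-f_P\|_\theta^2\big)^{1/2}\le\Big(4\Gamma^2b+2\Gamma\sum_{l=k}^{\bar k}(\Gamma b)^{l-k}\delta_l\Big)\varepsilon_{k,\theta}. \tag{7}$$

*In particular, let $\mathcal P_1,\dots,\mathcal P_{\bar k}$ be submodels and let $q\ge2\log_2(2\Gamma b)$. Suppose that each metric has its own adaptive estimator $f_\theta$, in the sense that $E_P\|f_\theta-f_P\|_\theta^q\le\varepsilon_{k,\theta}^q$ for all $k$ and all $P\in\mathcal P_k$. Then the choice $f_{k,\theta}=f_\theta$ gives*

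$$\sup_{P\in\mathcal P_k}\big(E_P\|F_1-f_P\|_\theta^2\big)^{1/2}\le5\Gamma^2b\,\varepsilon_{k,\theta}\qquad\text{for all }k\text{ and all }\theta\in I. \tag{8}$$

Condition (4) holds for polynomial rates $|D|^{-a(r,\theta)}$ with $0<c_1\le\partial_ra\le c_2$. One takes a decreasing grid of regularities $r$ with step $\log2/(c_1\log|D|)$, and $b=2^{c_2/c_1}$. The exponents $a(r,\theta)=(r-\theta)/(2r+s)$ of [16], with capacity index $s>0$, are of this kind. Inequality (7) also covers non-adaptive base estimates that rarely exceed their nominal accuracy, which is the setting of Lepskii's original method [13].

The procedure (3) requires the global agent to know the metrics. In learning theory the marginal distribution is usually unknown, and in [16] the final estimate is assembled from predictions at a query point. Two important scales admit versions that respect both restrictions. Put $t_{-1}=0$, $t_n=\infty$, and $C_i=\{t\in\mathbb R:t_{i-1}<t\le t_i\}$.

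**Theorem 3.** *Let $f_P$ and $f_\theta$ be real functions on $\mathcal X$, with $f_\theta$ jointly measurable in the data and $x$. Let $\mu_P$ be a $\sigma$-finite measure that may be unknown and may depend on $P$. Let $\varepsilon:I\to(0,\infty)$ be continuous, with nodes and cuts given by (2).*

*(i) Let $T$ be a measurable function, and set $\hat f(x)=f_{\theta_i}(x)$ when $e^{T(x)}\in C_i$. If $E_P\int|f_\theta-f_P|^2e^{\theta T}d\mu_P\le\varepsilon_\theta$ for all $\theta\in I$, then*

$$E_P\int|\hat f-f_P|^2e^{\theta T}d\mu_P\le16\,\varepsilon_\theta\qquad\text{for all }\theta\in I.$$

*(ii) Let $I\subset(0,\infty)$, and let $\hat f(x)$ be the smallest minimizer over $u\in\mathbb R$ of*

$$U_x(u)=\max_{0\le i\le n}\ \min\{|f_{\theta_i}(x)-u|,\,t_i\}\,\mathbf 1\{|f_{\theta_i}(x)-u|>t_{i-1}\}.$$

*If $E_P\int|f_p-f_P|^pd\mu_P\le\varepsilon_p$ for all $p\in I$, then*

$$E_P\int|\hat f-f_P|^pd\mu_P\le16\cdot2^p\,\varepsilon_p\qquad\text{for all }p\in I.$$

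For DKRR, part (i) amounts to a regularization parameter that depends on the query point. When the test distribution lies in a known one-parameter exponential family, not knowing the size of the shift thus costs a factor of at most $16$ in squared risk. No unlabeled test data are needed.

We now turn to families that are not scales. Let the $j$-th agent have its own test distribution $Q_j$, with minimax risk $\mathcal M_j\in(0,\infty)$ in the separable space $L^2(Q_j)$. The price of a common model is

$$\Pi=\inf_{\hat f}\ \max_{1\le j\le m}\ \sup_{P\in\mathcal P}\frac{E_P\|\hat f-f_P\|^2_{L^2(Q_j)}}{\mathcal M_j^2}.$$

By *Gaussian kernel regression* we mean the model $y_i=f(x_i)+\sigma z_i$ with fixed inputs, independent standard normal $z_i$, and $\|f\|_K\le R$, where $K$ is any Mercer kernel. In this model, $\Pi_{\rm lin}$ denotes the same infimum over estimators that are linear in $y$. These include DKRR with deterministic parameters.

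**Theorem 4.** *Let $m\ge3$.*

*(i) In every model, $\Pi\le4m$. In some model, $\Pi\ge(m-1)/4$.*

*(ii) In Gaussian kernel regression, $\Pi\le C\log m$ and $\Pi_{\rm lin}\le C\sqrt m$ with an absolute constant $C$.*

*(iii) There is an instance of Gaussian kernel regression, with all $Q_j$ in one two-parameter exponential family, for which $\Pi\ge\frac1{12}\log(m-1)$ and $\Pi_{\rm lin}\ge\frac16\sqrt{m-1}$.*

Thus one shift parameter is always free, and two are not. The logarithmic bound in (iii) is the trade-off of [6], placed inside an exponential family. We close this section with three remarks.

**Remark 1.** Continuity of $\mathcal M_\theta$ can be dropped if (1) and $0<\mathcal M_\theta<\infty$ hold on an open interval containing $I$. For $\theta=(1-s)\theta'+s\theta''$ with $\theta'<\theta''$ and $0<s<1$, (1) gives

$$\|g\|_\theta\le\gamma\big(t^{\theta-\theta'}\|g\|_{\theta'}+t^{\theta-\theta''}\|g\|_{\theta''}\big).$$

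Applying Theorem 1 to $\{\theta',\theta''\}$ and optimizing over $t$ yields $\mathcal M_\theta\le506\gamma^3\mathcal M_{\theta'}^{1-s}\mathcal M_{\theta''}^s$. So $\log\mathcal M_\theta$ is within a constant of its greatest convex minorant, which is continuous. The last assertion of Theorem 1 follows, with a larger constant depending only on $\gamma$.

**Remark 2.** The lower bound $2$ in (4) cannot be replaced by $1$. Let $y\sim N(f,1)$, let both metrics be $|\cdot|$, and let $\mathcal P_k$ consist of the means $|f|\le2^k/A$, for $2^k\le A^2$. The estimator $0$ has risk $2^k/A$, and the estimator $y$ has constant risk. Suppose that one estimator has risk at most $C/A$ at $f=0$ and at most $C$ on every $\mathcal P_k$. The Cauchy–Schwarz inequality at $f=\sqrt{\log A}$ then gives $\sqrt{\log A}\le C+CA^{-1/2}$, which fails for large $A$. This is the obstruction of [3, 12].

**Remark 3.** A single fixed regularization parameter cannot replace synthesization. In the instance of Theorem 4(iii), keep only $Q_1$ and $Q_m$, which lie in a one-parameter exponential family. Kernel ridge regression has the form $\hat f=cy$ there. The proof of (iii) then applies with $i=1$ and shows that every fixed $\lambda$ loses a factor of at least $\sqrt{|D|}/6$ in squared risk.

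## 4 Proofs

The key point is that the influence of a node on a given metric decays geometrically with the number of nodes between them. The selection (2) is modeled on the discretizing sequences of interpolation theory [4], and the telescoping sum (3) on its fundamental lemma [1, Section 3.3]. No result from these sources is used.

### 4.1 Scales and nodes

*Proof of Lemma 1.* In (a), let $S_t$ be the spectral projection of $L_K$ onto $[1/t,\infty)$. In (c), let $S_tg=g\,\mathbf 1\{T\le2\log t\}$. In both cases (1) follows by comparing the weights.

In (b), let $a=\min\{a'\ge0:\mu(|g|>a')\le1/t\}$, and let $S_tg$ be $g$ clipped to $[-a,a]$. Take $p\le p'$, so that $\eta-\theta=1/p-1/p'$. The case $p=\infty$ is trivial. Otherwise Markov's inequality gives $a\le t^{1/p}\|g\|_p$, and hence

$$\|S_tg\|_{p'}\le a^{1-p/p'}\|g\|_p^{p/p'}\le t^{1/p-1/p'}\|g\|_p .$$

The function $g-S_tg$ is dominated by $|g|$ and vanishes outside a set of measure at most $1/t$. Hölder's inequality gives the second bound in (1). For Schatten norms, apply the same clipping to the singular values.

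In (d), put $v=1/t$ and choose $S_tg=h$ with $\|g-h\|_{X_0}+v\|h\|_{X_1}\le2\mathcal K(v,g)$. Then $\mathcal K(u,g-h)\le2\mathcal K(v,g)$ for all $u$. Since $\mathcal K(u,g)/u$ is nonincreasing, for $u\le v$ we also have

$$\mathcal K(u,g-h)\le\mathcal K(u,g)+2\frac uv\mathcal K(v,g)\le3\mathcal K(u,g).$$

So $\mathcal K(u,g-h)\le3\mathcal K(\min\{u,v\},g)$. Next, the inequality $\mathcal K(u',g)\ge\min\{1,u'/u\}\mathcal K(u,g)$ implies

$$\mathcal K(u,g)\le u^\eta\|g\|_\eta . \tag{9}$$

Write $c_\theta=q\theta(1-\theta)$ and $H=v^{\eta-\theta}\|g\|_\eta$. By (9), $c_\theta\int_v^\infty(u^{-\theta}\mathcal K(v,g))^q\,du/u\le H^q$. We claim that

$$c_\theta\int_0^v\big(u^{-\theta}\mathcal K(u,g)\big)^q\frac{du}u\le2H^q .$$

If $1-\eta\ge(1-\theta)/2$, this follows from $c_\theta\le2c_\eta$ and $u^{-\theta}\le v^{\eta-\theta}u^{-\eta}$. Otherwise $\eta-\theta>(1-\theta)/2$, and (9) bounds the left side by $\frac{\theta(1-\theta)}{\eta-\theta}H^q\le2H^q$. Altogether $\|g-h\|_\theta\le3\cdot3^{1/q}H\le9H$, which is the second bound in (1). The first follows by exchanging $X_0$ and $X_1$, which replaces $\theta$ by $1-\theta$, $v$ by $1/v$, and $h$ by $g-h$. $\Box$

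**Lemma 2.** *The recursion (2) is well defined and stops at some $\theta_n=\beta$. Both sequences are strictly increasing, and*

$$\omega_{\theta_i}(t_i)=\tfrac14,\qquad \omega_{\theta_{i+1}}(t_i)\ge\tfrac12\qquad(0\le i<n). \tag{10}$$

*For $1\le i<n$ and $\theta\in I$,*

$$\omega_\theta(t_i)\le\tfrac12\,\omega_\theta(t_{i-1})\quad\text{if }\theta\le\theta_i, \tag{11}$$

$$\omega_\theta(t_{i-1})\le\tfrac12\,\omega_\theta(t_i)\quad\text{if }\theta\ge\theta_{i+1}. \tag{12}$$

*If $\log\varepsilon_\theta$ is $L$-Lipschitz, then $n\le1+3L(\beta-\alpha)$.*

*Proof.* The function $\omega_\theta(t)$ is jointly continuous. Since $\varepsilon$ is continuous and positive on the compact set $I$, we have $\omega_\alpha(t)\to1$ as $t\to0$. For $\theta<\beta$ we have $\omega_\theta(t)\le W_\theta(t)/W_\beta(t)\to0$ as $t\to\infty$. For $i\ge1$ the definition of $\theta_i$ gives $\omega_{\theta_i}(t_{i-1})\ge1/2$. Hence the maxima in (2) exist, (10) holds, and $t_i>t_{i-1}$.

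For $\theta\le\theta_i$ the ratio $\omega_\theta/\omega_{\theta_i}=W_\theta/W_{\theta_i}$ is nonincreasing in $t$. Therefore

$$4\,\omega_\theta(t_i)=\frac{\omega_\theta(t_i)}{\omega_{\theta_i}(t_i)}\le\frac{\omega_\theta(t_{i-1})}{\omega_{\theta_i}(t_{i-1})}\le2\,\omega_\theta(t_{i-1}),$$

which is (11).

Choose $\nu\in I$ with $\omega_\nu(t_i)=1$. Then $\nu>\theta_i$, by (11) if $i\ge1$ and by (10) if $i=0$. Since $\nu\le\theta_{i+1}$, the nodes increase strictly. For $i\ge1$, the maximality of $\theta_i$ gives $\omega_\nu(t_{i-1})<1/2$. If $\theta\ge\theta_{i+1}\ge\nu$, then $\omega_\theta/\omega_\nu$ is nondecreasing in $t$, so

$$\omega_\theta(t_{i-1})\le\omega_\nu(t_{i-1})\,\omega_\theta(t_i)\le\tfrac12\,\omega_\theta(t_i).$$

This is (12).

Taking $\theta=\beta$ in (12) gives $2^i\omega_\beta(t_0)\le\omega_\beta(t_i)\le1$, so the recursion stops. In the Lipschitz case, $W_\theta(e^{-L})$ is nonincreasing in $\theta$. Thus $\omega_\alpha(e^{-L})=1$ and $t_0>e^{-L}$. Since $\omega_\beta$ is nondecreasing, $\omega_\beta(t_0)\ge\omega_\beta(e^{-L})\ge e^{-2L(\beta-\alpha)}$. Hence $2^{n-1}\le e^{2L(\beta-\alpha)}$. $\Box$

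### 4.2 A deterministic bound for the synthesization

**Proposition 1.** *Let Assumption 1 hold. For each $\theta\in I$ there is a probability vector $(\pi_{\theta,i})_{i=0}^n$, depending only on $\varepsilon$ and $\gamma$, with the following property. For all inputs $(f_\eta)_{\eta\in I}$ and **every** $f\in V$,*

$$\big|G_\varepsilon\big((f_\eta)_\eta\big)-f\big|_\theta\le\Gamma\sum_{i=0}^n\pi_{\theta,i}\big(1+|f_{\theta_i}-f|_{\theta_i}\big). \tag{13}$$

*Proof.* Write $F$ for the output (3), and put $\zeta_i=1+|f_{\theta_i}-f|_{\theta_i}$. Then $|\tilde f_i-f|_{\theta_i}\le\zeta_i-1/2$. The decomposition $\tilde f_{i+1}-\tilde f_i=(f-\tilde f_i)+(\tilde f_{i+1}-f)$ is a competitor in Step 3, so

$$|a_i|_{\theta_i}+|b_i|_{\theta_{i+1}}\le\zeta_i+\zeta_{i+1}. \tag{14}$$

In the normalized metrics, (1) reads, for $\theta\le\eta$,

$$|S_tg|_\eta\le\gamma\frac{\omega_\eta(t)}{\omega_\theta(t)}|g|_\theta,\qquad |g-S_tg|_\theta\le\gamma\frac{\omega_\theta(t)}{\omega_\eta(t)}|g|_\eta. \tag{15}$$

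We first treat a node $\theta_j$. Since $\tilde f_j=\tilde f_0+\sum_{i<j}(\ell_i+h_i)$, we have

$$F-\tilde f_j=\sum_{i\ge j}h_i-\sum_{i<j}\ell_i. \tag{16}$$

For $i\ge j$, (10) and (11) give $\omega_{\theta_j}(t_i)\le2^{j-i}/4$. Apply the second inequality of (15) to $a_i$ with $\eta=\theta_i$, and to $b_i$ with $\eta=\theta_{i+1}$. By (10) and (14),

$$|h_i|_{\theta_j}\le4\gamma\,\omega_{\theta_j}(t_i)(\zeta_i+\zeta_{i+1})\le\gamma\,2^{j-i}(\zeta_i+\zeta_{i+1}).$$

For $i<j$, (12) gives $\omega_{\theta_j}(t_i)\le2^{i+1-j}$. In the same way, the first inequality of (15) yields

$$|\ell_i|_{\theta_j}\le4\gamma\,2^{i+1-j}(\zeta_i+\zeta_{i+1}).$$

Inserting these bounds into (16), we obtain

$$|F-f|_{\theta_j}\le\zeta_j+\gamma\sum_{i=j}^{n-1}2^{j-i}(\zeta_i+\zeta_{i+1})+4\gamma\sum_{i=0}^{j-1}2^{i+1-j}(\zeta_i+\zeta_{i+1}). \tag{17}$$

The coefficients of the $\zeta_i$ on the right sum to at most $1+4\gamma+16\gamma\le21\gamma$.

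Now let $\theta_j\le\theta\le\theta_{j+1}$. Split any $g\in V$ as $S_{t_j}g+(g-S_{t_j}g)$. By (15), (10) and $\omega_\theta\le1$,

$$|g|_\theta\le4\gamma|g|_{\theta_j}+2\gamma|g|_{\theta_{j+1}}.$$

Take $g=F-f$ and use (17) at both nodes. This bounds $|F-f|_\theta$ by a nonnegative combination of the $\zeta_i$. Its coefficients do not depend on the inputs or on $f$, and they sum to at most $6\gamma\cdot21\gamma=\Gamma$. Normalizing them gives (13). $\Box$

### 4.3 Proofs of Theorems 1–3

*Proof of Theorem 1.* The output is a function of the rounded inputs, which take countably many values on measurable events. It is therefore measurable for every metric. Apply (13) with $f=f_P$. Since the weights $\pi_{\theta,i}$ are not random, Minkowski's inequality gives

$$\big(E_P|\hat f-f_P|_\theta^q\big)^{1/q}\le\Gamma\sum_i\pi_{\theta,i}(1+1)=252\gamma^2 .$$

For the last assertion, take $q=2$ and $\varepsilon_\theta=\frac{253}{252}\mathcal M_\theta$. $\Box$

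*Proof of Theorem 2.* Fix $P$ and write

$$f=f_P,\qquad \xi_{k,\theta}=\frac{\|f_{k,\theta}-f\|_\theta}{\varepsilon_{k,\theta}},\qquad Z_{k,\theta}=\Big(\frac{\|F_k-f\|_\theta}{\varepsilon_{k,\theta}}-3\Gamma\Big)_+ .$$

At each level $k<\bar k$ we apply Proposition 1 to the inputs $c_{k,\theta}$ twice, with two different comparison points.

The first comparison point is $0$. Since $\|c_{k,\eta}\|_\eta\le3\Gamma b\,\varepsilon_{k,\eta}$, (13) gives the deterministic bound

$$\|F_k-F_{k+1}\|_\theta\le\Gamma(1+3\Gamma b)\,\varepsilon_{k,\theta}.$$

By (4), $\sum_{l<k}\varepsilon_{l,\theta}\le\varepsilon_{k,\theta}$. Hence, for every $k\le\bar k$,

$$\|F_1-F_k\|_\theta\le\Gamma(1+3\Gamma b)\,\varepsilon_{k,\theta}. \tag{18}$$

The second comparison point is $f-F_{k+1}$. Clipping moves $f_{k,\eta}-F_{k+1}$ by $(\|f_{k,\eta}-F_{k+1}\|_\eta-3\Gamma\varepsilon_{k+1,\eta})_+$ in the metric $\eta$. This is at most $\|f_{k,\eta}-f\|_\eta+\varepsilon_{k+1,\eta}Z_{k+1,\eta}$. Therefore

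$$\frac{\|c_{k,\eta}-(f-F_{k+1})\|_\eta}{\varepsilon_{k,\eta}}\le2\xi_{k,\eta}+bZ_{k+1,\eta}\le2+2(\xi_{k,\eta}-1)_++bZ_{k+1,\eta}.$$

Now (13), with the nodes and weights of $\varepsilon_k$, yields

$$Z_{k,\theta}\le\Gamma\sum_i\pi_{\theta,i}\big(2(\xi_{k,\theta_i}-1)_++bZ_{k+1,\theta_i}\big).$$

At the top level $k=\bar k$, the same inequality holds with $Z_{\bar k+1,\theta}=0$, directly by (13).

Put $z_k=\sup_\theta(EZ_{k,\theta}^2)^{1/2}$. Minkowski's inequality gives $z_k\le2\Gamma\delta_k+\Gamma b\,z_{k+1}$, and so

$$z_k\le2\Gamma\sum_{l=k}^{\bar k}(\Gamma b)^{l-k}\delta_l .$$

Combining this with (18) and $3\Gamma+\Gamma(1+3\Gamma b)\le4\Gamma^2b$ proves (7).

For (8), let $P\in\mathcal P_k$ and $l\ge k$. We have $(\xi-1)_+^2\le\xi^q$ for $\xi\ge0$, and $\varepsilon_{l,\theta}\ge2^{l-k}\varepsilon_{k,\theta}$. Hence $\delta_l\le2^{-q(l-k)/2}\le(2\Gamma b)^{-(l-k)}$. The sum in (7) is thus at most $2$, and $4\Gamma^2b+4\Gamma\le5\Gamma^2b$. $\Box$

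*Proof of Theorem 3.* Put $\Lambda_{\theta,i}=\sup_{t\in C_i}W_\theta(t)/W_{\theta_i}(t)$, and let $\theta_j\le\theta\le\theta_{j+1}$. The ratio is monotone in $t$. So (10) gives $\Lambda_{\theta,i}\le4\omega_\theta(t_i)$ for $i\le j$, and $\Lambda_{\theta,i}\le2\omega_\theta(t_{i-1})$ for $i>j$. By (12), $\sum_{i\le j}\omega_\theta(t_i)\le3$. By (11), $\sum_{i=j}^{n-1}\omega_\theta(t_i)\le2$. Hence

$$\sum_{i=0}^n\Lambda_{\theta,i}\le16. \tag{19}$$

(i) At every $x$,

$$|\hat f-f_P|^2\frac{e^{\theta T}}{\varepsilon_\theta}\le\sum_i\Lambda_{\theta,i}\,|f_{\theta_i}-f_P|^2\frac{e^{\theta_iT}}{\varepsilon_{\theta_i}}.$$

Integrate, take expectations and use (19).

(ii) The function $U_x$ is lower semicontinuous and tends to infinity with $|u|$, so its smallest minimizer exists. Put $s=U_x(f_P(x))$, and choose $i$ with $t_{i-1}\le s<t_i$. If $|f_{\theta_i}(x)-u|>s$, then $U_x(u)>s$. Both $f_P(x)$ and $\hat f(x)$ are therefore within $s$ of $f_{\theta_i}(x)$, and so $|\hat f(x)-f_P(x)|\le2s$.

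If $s>0$, let $l$ attain the maximum that defines $s$. Then $s\in C_l$ and $s\le|f_{\theta_l}(x)-f_P(x)|$. Consequently

$$\frac{s^p}{\varepsilon_p}=W_p(s)\le\Lambda_{p,l}W_{\theta_l}(s)\le\sum_i\Lambda_{p,i}\frac{|f_{\theta_i}(x)-f_P(x)|^{\theta_i}}{\varepsilon_{\theta_i}}.$$

Integrate, take expectations and use (19) again. $\Box$

### 4.4 Proof of Theorem 4

We use Fan's minimax theorem [9] in the following form. If $\Phi(A,\Omega)$ is convex and lower semicontinuous in $A$ on a compact convex set, and concave in $\Omega$ on a convex set, then $\min_A\sup_\Omega\Phi=\sup_\Omega\min_A\Phi$.

After rescaling, Gaussian kernel regression reads $y=Xf+z$ with $\|f\|_K\le1$, where $X:\mathcal H_K\to\mathbb R^{|D|}$ is bounded and $z$ is standard normal. The near-optimality of linear estimators for a single quadratic loss is known; see [21]. We include a short proof of the form that we need.

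**Lemma 3.** *Let $J:\mathcal H_K\to L^2(Q)$ be the inclusion, and let $\mathcal M$ be the minimax risk in $L^2(Q)$. There is a linear map $A:\mathbb R^{|D|}\to L^2(Q)$ with*

$$\|A\|_{HS}^2+\|J-AX\|^2\le10^4\mathcal M^2 .$$

*Proof.* For positive finite-rank operators $\Omega$ with $\operatorname{Tr}\Omega\le1$, put

$$\Phi(A,\Omega)=\|A\|_{HS}^2+\operatorname{Tr}\big[(J-AX)\Omega(J-AX)^*\big].$$

The quantity to be bounded is $\sup_\Omega\Phi(A,\Omega)$. Since $\Phi(0,\Omega)\le\|J\|^2$, we may restrict $A$ to the weakly compact ball $\|A\|_{HS}\le\|J\|$. Also $\Phi(A,\Omega)\le50\,\Phi(A,\Omega/50)$. By the minimax theorem it suffices to show, for each $\Omega$, that

$$v:=\min_A\Phi(A,\Omega/50)\le200\mathcal M^2 .$$

Assume $v>0$. Draw $f\sim N(0,\Omega/50)$, and let $f'$ be an independent draw from the posterior given $y$. The posterior mean is linear in $y$, and the posterior covariance does not depend on $y$. So $J(f-f')$ is a centered Gaussian vector with second moment $2v$ and fourth moment at most $3(2v)^2$. The Paley–Zygmund inequality gives

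$$\Pr\big(\|J(f-f')\|^2>v\big)\ge1/12 .$$

Fix $\mathcal M'>\mathcal M$ and an estimator $\hat f$ with risk at most $\mathcal M'$. Markov's inequality, applied to $\|f\|_K^2$ and to the loss, gives $\Pr(\|\hat f-Jf\|^2>50\mathcal M'^2)\le2/50$. The same holds for $f'$. Hence

$$\Pr\big(\|J(f-f')\|^2>200\mathcal M'^2\big)\le4/50<1/12 .$$

It follows that $v\le200\mathcal M'^2$. Let $\mathcal M'$ decrease to $\mathcal M$. $\Box$

*Proof of Theorem 4.* (i) Take nearly minimax estimators $f_j$, and let $\hat f$ nearly minimize $\max_j\|g-f_j\|_{L^2(Q_j)}/\mathcal M_j$ over $g$. The target $f_P$ is a competitor. Up to an arbitrarily small error, each normalized loss of $\hat f$ is therefore at most $2\max_j\|f_j-f_P\|_{L^2(Q_j)}/\mathcal M_j$. Bounding the maximum of the squares by their sum gives $\Pi\le4m$.

For the lower bound, let $\mathcal X$ be the set of two-element subsets of $\{1,\dots,m\}$, and let $Q_j$ be uniform on the pairs containing $j$. The parameter is $(f,l)\in\{0,1\}^{\mathcal X}\times\{1,\dots,m\}$. Agent $j$ observes $f$ on the support of $Q_j$, with one exception: an agent $j^*\ne l$, drawn uniformly, sees the value at $\{j^*,l\}$ flipped. Using the observations of agent $j$ as the estimate shows that $\mathcal M_j^2\le(m-1)^{-2}$.

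Under the uniform prior, the data identify the disputed pair $\{j^*,l\}$, but the value of $f$ there is still a fair bit. This pair has $Q_l$-mass $1/(m-1)$. So the average squared error of any estimator in $L^2(Q_l)$ is at least $1/(4(m-1))$, and $\Pi\ge(m-1)/4$.

(ii) Let $\|\cdot\|_j$ be the norm of $L^2(Q_j)$ divided by $100\mathcal M_j$. Lemma 3 provides maps $A_j$ such that, in these norms,

$$\|A_j\|_{HS}\le1,\qquad \|g\|_j\le\|A_jXg\|_j+\|g\|_K\quad(g\in\mathcal H_K). \tag{20}$$

Following the residual-minimization idea of Nemirovski [20], let $\hat f$ minimize $\max_j\|A_j(y-Xg)\|_j$ over $\|g\|_K\le1$. The true $f$ is a competitor, so (20) gives $\|\hat f-f\|_j\le2\max_l\|A_lz\|_l+2$. Each $\|A_lz\|_l^2$ is a combination of $\chi_1^2$ variables with total weight at most $1$. By convexity, $E\exp(\|A_lz\|_l^2/4)\le\sqrt2$. Hence $E\max_l\|A_lz\|_l^2\le4\log(\sqrt2\,m)$, and $\Pi\le C\log m$.

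For linear estimators, fix a probability vector $(\pi_j)_{j\le m}$ and put

$$B=\sum_j\Big(\pi_j+\frac1m\Big)A_j^*A_j,\qquad H=B^{1/2}X,\qquad \tau=m^{-1/2},\qquad L=(H^*H+\tau)^{-1}H^*B^{1/2}.$$

Then $\operatorname{Tr}B\le2$ and $A_j^*A_j\preceq mB$. The bias $g=f-LXf=\tau(H^*H+\tau)^{-1}f$ satisfies $\|g\|_K\le1$ and $\|Hg\|^2\le\tau/4$. So $\|A_jXg\|_j^2\le\sqrt m/4$ for every $j$. The noise term satisfies

$$E\|Lz\|_K^2\le\frac{\operatorname{Tr}B}{4\tau}\le\frac{\sqrt m}2,\qquad \sum_j\pi_jE\|A_jXLz\|_j^2\le E\|HLz\|^2\le2 .$$

By (20),

$$\sum_j\pi_j\sup_{\|f\|_K\le1}E\|Ly-f\|_j^2\le2\Big(1+\frac{\sqrt m}4\Big)+2\Big(2+\frac{\sqrt m}2\Big)\le8\sqrt m .$$

As a function of an arbitrary linear map $L$ and of $\pi$, the left side is convex in $L$ and affine in $\pi$. The minimax theorem, applied to its negative on the compact simplex, gives $\inf_L\max_j\sup_fE\|Ly-f\|_j^2\le8\sqrt m$. Hence $\Pi_{\rm lin}\le C\sqrt m$.

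(iii) Let $d=m-1$, $\mathcal X=\{1,\dots,d\}$ and $K(x,x')=\mathbf 1\{x=x'\}$. Observe each point once, with $\sigma=1$ and $R=d^{1/4}$. For $i\le d$ let $Q_i(x)\propto e^{-(x-i)^2}$, and let $Q_m$ be uniform. All these distributions belong to the exponential family with sufficient statistic $(x,x^2)$. Since $\sum_{k\in\mathbb Z}e^{-k^2}<2$, we have $Q_i(\{i\})\ge1/2$. The estimators $y$ and $0$ show that $\mathcal M_i^2\le1$ for $i\le d$ and $\mathcal M_m^2\le d^{-1/2}$.

Suppose that $\hat f$ attains the price $\Pi'$. Its $Q_m$-risk at $f=0$ is at most $\Pi'd^{-1/2}$. So there is an $i\le d$ with

$$E_0\hat f(i)^2\le\Pi'd^{-1/2}. \tag{21}$$

Let $f=u\mathbf 1_{\{i\}}$ with $0\le u\le R$. The bound on the $Q_i$-risk gives $E_f(\hat f(i)-u)^2\le2\Pi'$, and hence

$$u\le\sqrt{2\Pi'}+|E_f\hat f(i)|. \tag{22}$$

For a general estimator, take $u^2=\frac12\log d$ and argue as in [3, 6]. The likelihood ratio of $f$ against $0$ has second moment $e^{u^2}=\sqrt d$. By (21) and the Cauchy–Schwarz inequality, $|E_f\hat f(i)|\le\sqrt{\Pi'}$. Then (22) gives $\Pi'\ge u^2/6=\frac1{12}\log d$.

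For a linear estimator, write $\hat f(i)=\langle w,y\rangle$. Then (21) says that $\|w\|^2\le\Pi'd^{-1/2}$. Taking $u=R$ gives $|E_f\hat f(i)|\le\sqrt{\Pi'}$ again, and (22) yields $\Pi'\ge R^2/6=\frac16\sqrt d$. $\Box$
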